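\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sign}{\operatorname{sign}}

\title{Why noise on the unit cube can make a ReLU network exactly uniform far outside it, and why the loss matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU classifier becomes arbitrarily confident along almost every ray, unless two logits have exactly the same slope on some linear region. Hein, Andriushchenko and Bitterwolf, who proved this, did not expect training to produce the exception. As a remedy on bounded domains they proposed to penalize the maximal log-confidence on noise (CEDA). We show that this remedy produces the exception. Consider two classes, one sufficiently wide hidden layer, any dimension, and training points inside the unit cube. For small weight decay $\mu$, every minimizer of CEDA with noise on the cube predicts exactly the uniform distribution on all of $\R^d$, outside finitely many wedges of opening $O(\sqrt{\mu\log(1/\mu)})$. With the closely related outlier exposure loss and generic weight decay coefficients, the confidence instead tends to one in at least half of all directions, and in almost all directions for leaky ReLU. For deep networks with many classes we prove a weaker result on exact ties between logits at stationary points.
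\end{abstract}

\section{Introduction}

A classifier has no grounds for confidence on inputs that are unlike anything it was trained on. Hein, Andriushchenko and Bitterwolf \cite{HAB} showed that ReLU networks are confident there nevertheless. On each linear region such a network is an affine map $x\mapsto Vx+a$. If no matrix $V$ has two identical rows, then the confidence at $\alpha x$ tends to one as $\alpha\to\infty$, for almost every $x$. They considered identical rows implausible in trained networks, left open how training could enforce them, and concluded that a cure requires a different architecture. For bounded domains they proposed confidence enhancing data augmentation (CEDA), which penalizes the maximal log-confidence on noise, and an adversarial version of it (ACET).

The later guarantees at infinity that we know of do change the predictor. They add density estimators \cite{MH}, a sign-constrained discriminator \cite{MBH}, or a distribution over weights or functions \cite{KHH1,KHH2}. Training on outliers has been analyzed through its Bayes optimal solutions \cite{BMAH}, which are not determined outside the support of the data and the outliers. Its best known form is outlier exposure (OE) \cite{HMD}, which uses the cross-entropy to the uniform distribution. CEDA and OE ask for the same prediction on noise, and \cite{HAB} describes them as similar schemes.

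In this paper we ask whether the two halves of \cite{HAB} are compatible: \emph{does a network trained with CEDA still satisfy the hypothesis of the overconfidence theorem?} One of their measurements invites the question. The median factor $\alpha$ needed to reach high confidence is below $50$ for seven of the eight models in their Table~2. For ACET on MNIST it is $3\cdot10^{15}$.

We show that the hypothesis and the conclusion can both fail. For two classes and one hidden layer, CEDA with small weight decay forces the hidden units to cancel exactly. The cancellation extends from the cube, where the noise lives, to all but a vanishing fraction of the directions at infinity (Theorem~\ref{th:main}). Generically, a smooth loss never produces such a cancellation, so plain training and OE behave as \cite{HAB} expected (Theorem~\ref{th:smooth}). Part of the phenomenon persists for deep networks and many classes (Theorem~\ref{th:deep}). To our knowledge, Theorem~\ref{th:main} is the first guarantee of uniform confidence at infinity for an unmodified ReLU classifier that comes from the training objective alone.

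The underlying idea is classical. A penalty with a corner can enforce a constraint exactly \cite{Zan,Hof}, and it can give solutions of variational problems compact support \cite{Bre}. These results do not apply directly here. The noise surrounds the training points, so the constraint cannot hold everywhere. The hidden units move, and they collide as the weight decay vanishes. Moreover, a unit that barely touches the cube can decide the prediction in half of all directions.

\section{The CEDA loss has a corner at the uniform prediction}

Let $f:\R^d\to\R^K$ be a network with parameters $\theta$. Its softmax probabilities are $p_k=e^{f_k}/\sum_l e^{f_l}$, and its confidence is $\max_kp_k$. Given training data $(x_i,y_i)_{i=1}^N$, noise $Z$ and $\lambda>0$, we consider
\begin{equation}\label{eq:J}
J(\theta)=-\frac1N\sum_{i=1}^N\log p_{y_i}(x_i)+\lambda\,\E\,L(f(Z))+\frac12\sum_\nu\mu_\nu\theta_\nu^2 .
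\end{equation}
We call the first term the training loss. All parameters are penalized, including the biases. Standard weight decay is the case of equal coefficients $\mu_\nu$. Up to additive constants, the losses of CEDA and OE are
\[
L_{\max}=\max_k\log(Kp_k),\qquad L_{\rm OE}=-\frac1K\sum_k\log(Kp_k).
\]
Both are nonnegative and vanish only at the uniform prediction.

For two classes we use labels $y_i=\pm1$ and let the network output the difference $t$ of the logits. Then
\[
L_{\max}(t)=\log\frac{2}{1+e^{-|t|}}=\frac{|t|}2+O(t^2),\qquad
L_{\rm OE}(t)=\log\cosh\frac t2=\frac{t^2}8+O(t^4).
\]
To see why this should matter, picture three units that form a tent around a training point and cancel elsewhere. Shrinking one of them by $s$ saves weight decay of order $\mu s$, and it opens a slope of order $s$ over a half-space. OE charges order $s^2$ for this slope, so a small one is profitable. CEDA charges order $s$, which exceeds the saving when $\mu$ is small. On the cube the difference is hardly visible, but at infinity any nonzero slope means confidence one.

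\section{Why CEDA yields uniform predictions far away from the training data}\label{sec:main}

In this section $Z$ is uniform on $\Omega=[0,1]^d$. The training points are distinct and lie in the interior of $\Omega$, and the labels $y_i=\pm1$ are arbitrary. The network is
\begin{equation}\label{eq:net}
f(x)=b_0+\sum_{j=1}^n a_j\,\sigma_\beta(\langle w_j,x\rangle+b_j),\qquad \sigma_\beta(t)=\max\{t,\beta t\},
\end{equation}
and both layers are trained. The slope $\beta\in[0,1)$ is fixed, and $\sigma=\sigma_0$ is the ReLU. Constants $C,c,\mu_0>0$ depend only on the data, $d$, $n$, $\lambda$ and $\beta$. We put
\[
\epsilon=\sqrt{\mu\log(1/\mu)} .
\]
We first record that both losses succeed on the cube.

\begin{lemma}\label{le:fit}
Let $n\ge3N$, $0<\mu<\mu_0$ and $\mu_\nu\in[\mu,2\mu]$ for all $\nu$. Then $\min J\le C\epsilon$ for $L_{\max}$, and $\min J\le C\epsilon\log(1/\mu)$ for $L_{\rm OE}$. In both cases the minimizers are nonconstant functions.
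\end{lemma}

Proofs are deferred to the appendix. For either loss, as $\mu\to0$, the training loss of the minimizers tends to zero and their mean confidence on noise tends to $1/2$. Our main result says that CEDA achieves much more.

\begin{theorem}\label{th:main}
Let $L=L_{\max}$, $n\ge3N$, $0<\mu<\mu_0$ and $\mu_\nu\in[\mu,2\mu]$ for all $\nu$. For every global minimizer of $J$ there is a union $\mathcal H$ of at most $n$ hyperplanes such that
\[
f(x)=0\qquad\text{for all }x\in\R^d\text{ with }\operatorname{dist}(x,\mathcal H)>C\epsilon\,(1+|x|).
\]
In particular, for all but a fraction $C\epsilon$ of the unit vectors $x$, the prediction at $\alpha x$ is exactly uniform for all large $\alpha$. On the other hand, $f$ has no zero within distance $c\epsilon$ of a training point.
\end{theorem}

The objective never evaluates the network outside the cube, and no constraint is imposed on the weights. Still, the linear regions with identical rows cover nearly all directions at infinity. For $d=1$ they cover both directions, and $f$ has compact support. For $d\ge2$ an unbounded exceptional set is unavoidable, because a nonzero network with one hidden layer cannot vanish at infinity \cite{vN}; see also \cite{WQ}. The last assertion shows that $\epsilon$ in the displayed condition cannot be replaced by $o(\epsilon)$, since $n$ slabs of width $o(\epsilon)$ do not cover a ball of radius $c\epsilon$.

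Smooth losses behave in the opposite way. Call a unit of \eqref{eq:net} \emph{effective} if $a_jw_j\ne0$.

\begin{theorem}\label{th:smooth}
Let $L$ be twice continuously differentiable, for instance $L=L_{\rm OE}$ or $L=0$. For Lebesgue almost every choice of positive coefficients $(\mu_\nu)$, every local minimizer of $J$ has the following properties.
\begin{enumerate}
\item[(i)] If the numbers $s_j\in\{\beta,1\}$, indexed by the effective units, are not all zero, then $\sum_js_ja_jw_j\ne0$.
\item[(ii)] If $f$ is nonconstant, the confidence at $\alpha x$ tends to one for almost every unit vector $x$ when $\beta>0$, and for at least half of the unit vectors when $\beta=0$.
\end{enumerate}
\end{theorem}

The two theorems can be applied to the same training problem. Fix the data, the noise and a leaky ReLU architecture with $n\ge3N$, and draw the coefficients $\mu_\nu$ independently and uniformly from $[\mu,2\mu]$. For small $\mu$, almost surely, the fraction of overconfident directions is $1$ at every minimizer of OE and $O(\epsilon)$ at every minimizer of CEDA.

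\section{Exact ties in deep networks}

We now allow any number of classes and any ReLU or leaky ReLU architecture, with convolutions, residual connections and pooling. We assume that the input enters only through trainable weights. Let $u\in\R^m$ collect these weights and all biases, and let $\omega$ collect the other weights. No parameter belongs to both groups. We call $u$ \emph{stationary} if the Clarke subdifferential of $J(\cdot,\omega)$ at $u$ contains zero. This holds at every local minimizer of $J$.

We measure the failure of exact ties by
\[
D(z)=\sum_{l:\ f_l(z)<\max_kf_k(z)}p_l(z).
\]
Thus $D(z)$ is small if each class either ties exactly with the top class or has little probability. An approximate tie does not make $D$ small. As in \cite{HAB}, $\mathrm{MMC}=\E\max_kp_k(Z)$ is the mean maximal confidence on noise.

\begin{theorem}\label{th:deep}
Let $L=L_{\max}$ and $\mu_\nu\ge0$. Let the training points lie in $[0,1]^d$, and let $Z$ have a bounded density on $[0,1]^d$. At every stationary point with training loss $\mathcal L$,
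\[
\E D(Z)\le C\,(\mathcal L/\lambda)^{2^{-m}},
\]
and
\[
\Pr\big(\text{the logits at $Z$ are not all equal}\big)\le K\,\E D(Z)+K^2\big(\mathrm{MMC}-1/K\big).
\]
Here $C$ depends only on the architecture, the bound on the density, and $\omega$. If every hidden node has a single outgoing connection and no parameters are shared, then $C$ does not depend on $\omega$.
\end{theorem}

So a stationary point that fits the data well and has a good MMC is exactly uniform on most of the noise. If the network has no biases, then $f(\alpha z)=\alpha f(z)$, and it is exactly uniform along the whole ray through each such noise point. The corresponding statement for OE is false, by Lemma~\ref{le:fit} and Theorem~\ref{th:smooth}(i) with $\beta>0$.

Because of its exponent, Theorem~\ref{th:deep} should be read as a limit statement. It holds uniformly over all weights for tree-shaped networks of any depth. For other architectures it holds uniformly when $\omega$ is frozen or ranges over a finite set. We have no uniform bound when $\omega$ is trained freely in such an architecture.

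\section{Conclusion}

The degeneracy that the overconfidence theorem of \cite{HAB} excludes is produced by the loss proposed in the same paper. For two classes and one hidden layer, noise on a bounded domain is enough to remove overconfidence in nearly all directions, whereas a smooth loss with the same target generically leaves it in place.

Our main theorem concerns global minimizers at fixed width, and its constants grow at least exponentially with the width in the proof given here. We have not analyzed ACET, so the measurement that prompted our question is not explained rigorously. It remains open whether Theorem~\ref{th:main} extends to deep networks, or to many classes with shared hidden units.

\appendix
\section{Proofs}

For an affine function $A(x)=\langle w,x\rangle+b$, let $\|A\|$ be the Euclidean norm of $(w,b)$. For every bounded measurable $Q\subset\R^k$ there is $C_Q$ such that
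\begin{equation}\label{eq:vol}
\vol\{x\in Q:|A(x)|\le s\|A\|\}\le C_Q\,s\qquad(A\ne0,\ s\ge0).
\end{equation}
Indeed, either $|w|$ is at least a fixed multiple of $\|A\|$, or $|A|\ge\|A\|/2$ on $Q$. For $k=0$ the volume of a point is $1$. We use two consequences. An affine function bounded by $t$ on a subset of $Q$ of volume at least $c$ has norm at most $Ct$. Also, given $n$ nonzero affine functions, a fixed ball contains a point where all of them satisfy $|A|\ge c\|A\|$.

We rewrite the weight decay of \eqref{eq:net} by the usual rescaling argument \cite{NTS}. Since $\sigma_\beta(t)=\beta t+(1-\beta)\sigma(t)$, after renaming the output weights we have
\begin{equation}\label{eq:rep}
f=A_0+\sum_ja_j\sigma(\ell_j).
\end{equation}
Here $A_0$ and the $\ell_j$ are affine, $|\nabla\ell_j|=1$, and the sum runs over the effective units. By the inequality of arithmetic and geometric means, the least weight decay of unit $j$ over its positive rescalings is $\|a_j\ell_j\|_j$, for a weighted Euclidean norm $\|\cdot\|_j$. If all $\mu_\nu\in[\mu,2\mu]$, then
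\[
\mu\|A\|\le\|A\|_j\le\frac{2\mu}{1-\beta}\|A\|.
\]
Thus the weight decay of $f$ is at least $\sum_j\|a_j\ell_j\|_j$. Replacing $\ell_j$ by $-\ell_j$ in \eqref{eq:rep} changes only $A_0$ and preserves this bound. Conversely, if affine functions $\tilde\ell_j$ satisfy $\sum_ja_j\tilde\ell_j=0$, then $\sum_ja_j\sigma(\tilde\ell_j)$ is a network of the form \eqref{eq:net} with weight decay exactly $\sum_j\|a_j\tilde\ell_j\|_j$.

\subsection{Proof of Lemma~\ref{le:fit}}

Minimizers exist because $J$ is continuous and coercive. Choose a unit vector $v$ for which the numbers $\langle v,x_i\rangle$ are distinct. With $M=\log(1/\mu)$ and $t_i=\langle v,x-x_i\rangle$, consider
\[
\sum_{i=1}^Ny_i\frac M\epsilon\big(\sigma(t_i+\epsilon)-2\sigma(t_i)+\sigma(t_i-\epsilon)\big).
\]
For small $\mu$ these tents have disjoint supports, which meet $\Omega$ in volume at most $C\epsilon$. The training loss is at most $e^{-M}=\mu$, and the weight decay is at most $C\mu M/\epsilon=C\epsilon$. On the supports, $L_{\max}\le\log2$ and $L_{\rm OE}\le M$. This gives both bounds. A constant function $t$ has objective at least $\log(1+e^{-|t|})+\lambda L(t)$, which is bounded away from zero. \qed

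\subsection{Proof of Theorem~\ref{th:main}}

Write $L=L_{\max}$. It is even, it is increasing and concave on $[0,\infty)$, and $L(0)=0$. Hence
\begin{equation}\label{eq:L}
L(s+t)\le L(s)+L(t),\qquad \tfrac13\min\{1,|t|\}\le L(t)\le\min\{1,|t|\}.
\end{equation}
Let $f$ be a minimizer, written as in \eqref{eq:rep}. We split $f$ into thin ridges and a remainder $g$, and show that removing $g$ lowers the objective unless $g=0$.

The proof uses a parameter $\Lambda\ge2$. Until its last paragraph, the constants $C,c$ depend neither on $\Lambda$ nor on $\mu$. We first take $\Lambda$ large and then $\mu_0$ small.

\medskip\noindent\emph{Step 1: grouping the units.}
Choose $r>0$ such that all balls $B(x_i,2r)$ lie in $\Omega$, and put $\delta=r/(n+2)$. One of the intervals $(k\delta,(k+1)\delta]$, $1\le k\le n+1$, contains none of the numbers $\min_i|\ell_j(x_i)|$. Call unit $j$ \emph{inner} if its number lies below this interval, and \emph{outer} otherwise. The hyperplane of an inner unit contains the center of a ball of radius $r$ in $\Omega$. Outer units are affine on each ball $B(x_i,\delta)$. In the distance
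\[
\rho(\ell,\ell')=\min\{\|\ell-\ell'\|,\|\ell+\ell'\|\},
\]
inner and outer units are at least $c$ apart. To see this, evaluate both at the training point closest to the inner hyperplane.

One of the intervals $(\Lambda^k\epsilon,\Lambda^{k+1}\epsilon]$, $0\le k<n^2$, contains no distance between two inner units. Call it $(h,H]$. Then
\[
H=\Lambda h,\qquad \sqrt\mu\le\epsilon\le h,\qquad H\le\Lambda^{n^2}\epsilon.
\]
In particular, we may assume that $H$ is below any given constant. Since $2h\le H$, the relation $\rho\le h$ partitions the inner units into groups. Different groups are more than $H$ apart. In each group $G$ choose a representative $\ell_G$, and orient the other units so that $\|\ell_j-\ell_G\|\le h$. Define
\[
A_G=\sum_{j\in G}a_j\ell_j,\qquad S_G=\sum_{j\in G}|a_j|,\qquad
e_G=\sum_{j\in G}a_j\sigma(\ell_j)-A_G\one_{\ell_G>0}.
\]
We have $e_G=\sum_{j\in G}a_j\ell_j(\one_{\ell_j>0}-\one_{\ell_G>0})$. Where the two indicators differ, both $|\ell_j|$ and $|\ell_G|$ are at most $|\ell_j-\ell_G|$. Therefore
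\begin{equation}\label{eq:e}
e_G(x)=0\ \text{ if }|\ell_G(x)|>h(1+|x|),\qquad |e_G|\le CS_Gh\ \text{ on }\Omega.
\end{equation}
The remainder is
\[
g=f-\sum_Ge_G=A_0+\sum_{j\text{ outer}}a_j\sigma(\ell_j)+\sum_GA_G\one_{\ell_G>0}.
\]
Put
\[
I=\int_\Omega L(g),\qquad T=I/H,\qquad S_{\rm out}=\sum_{j\text{ outer}}|a_j|.
\]
On $\Omega$ we have $g=f$ outside a set of volume $Ch$. So Lemma~\ref{le:fit} gives $I\le Ch$, that is, $T\le C/\Lambda$. For any fixed $c$ and sufficiently large $\Lambda$, Markov's inequality and the lower bound in \eqref{eq:L} now give
\begin{equation}\label{eq:markov}
|g|\le CT\ \text{ on at least half of any set $E\subset\Omega$ with }\vol E\ge cH.
\end{equation}
This also holds if $T=0$.

\medskip\noindent\emph{Step 2: the noise controls the sums $A_G$ and the values $g(x_i)$.}
We claim that there are numbers $\gamma_G$ and affine functions $R_G$ with
\begin{equation}\label{eq:leak}
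A_G=\gamma_G\ell_G+R_G,\qquad|\gamma_G|\le CT/H,\qquad\|R_G\|\le CT,
\end{equation}
and that
\begin{equation}\label{eq:data}
|g(x_i)|\le CT\qquad(i=1,\dots,N).
\end{equation}

Fix $G$. Take orthonormal coordinates $(\xi,t)\in\R^{d-1}\times\R$ with $t=\ell_G$, whose origin is the center of a ball of radius $r$ in $\Omega$. This changes norms of affine functions by at most a constant factor. Let $\ell'$ be another representative or an outer unit, and write $\ell'=B(\xi)+\kappa t$. From $\kappa^2+|\nabla B|^2=1$ we get $1-|\kappa|\le\|B\|$. Hence
\begin{equation}\label{eq:B}
\|B\|\ge c\,\rho(\ell',\ell_G)\ge cH .
\end{equation}
By \eqref{eq:vol} there is $\xi_0$ with $|\xi_0|\le r/2$ and $|B(\xi_0)|\ge c\|B\|$ for all these functions $B$. So for a small constant $c'$, none of the $\ell'$ vanishes on the box
\[
|\xi-\xi_0|_\infty\le c',\qquad|t|\le c'H,
\]
and this box lies in $\Omega$. On its halves $t>0$ and $t<0$, the function $g$ equals affine functions $g_+$ and $g_-$ with $g_+-g_-=A_G$. Apply \eqref{eq:markov} to each half, substitute $t=Ht'$, and use \eqref{eq:vol}. It follows that $(\xi,t')\mapsto g_\pm(\xi,Ht')$ has norm at most $CT$. Taking the difference proves \eqref{eq:leak}.

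Consequently, on $\Omega$,
\begin{equation}\label{eq:g0}
|g-g_0|\le CT,\qquad\text{where }\ g_0=A_0+\sum_{j\text{ outer}}a_j\sigma(\ell_j)+\sum_G\gamma_G\sigma(\ell_G).
\end{equation}
On $B(x_i,\delta)$ we have $g_0=A+\sum_G\gamma_G\sigma(\ell_G)$ with $A$ affine. By \eqref{eq:markov} and \eqref{eq:leak}, $|A|\le CT/H$ on half of this ball, so $\|A\|\le CT/H$. Thus on the ball $g_0$ is $CT/H$-Lipschitz, and it is a sum of $q\le n+1$ ridge functions.

We use the classical fact that finite differences annihilate ridge functions \cite{Pin}. For $k=1,\dots,q$, choose a linear hyperplane along which the $k$th ridge function is constant. Draw $v_k$ uniformly from the centered ball of radius $\delta/(2q)$ in that hyperplane, independently for different $k$. Then
\[
\sum_{U\subset\{1,\dots,q\}}(-1)^{|U|}\,g_0\Big(x_i+\sum_{k\in U}v_k\Big)=0.
\]
Hence some nonempty $U$ satisfies $|g_0(x_i+\sum_{k\in U}v_k)|\ge2^{-q}|g_0(x_i)|$ with probability at least $2^{-q}$. Fix suitable values of all $v_k$, $k\in U$, but one. This gives a subset of a hyperplane, contained in $B(x_i,\delta/2)$ and of $(d-1)$-volume at least $c$, on which $|g_0|\ge2^{-q}|g_0(x_i)|$. Thicken it by $H$ in the normal direction. On the resulting set, of volume at least $cH$, we have $|g|\ge2^{-q}|g_0(x_i)|-CT$. Now \eqref{eq:markov} gives $|g_0(x_i)|\le CT$, and \eqref{eq:data} follows.

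\medskip\noindent\emph{Step 3: making each group cancel.}
We replace $e_G$ by a network $\tilde e_G$ that uses only the units of $G$. If $S_Gh\le T$, set $\tilde e_G=0$. Then $|\tilde e_G-e_G|\le CT$ on $\Omega$ by \eqref{eq:e}. Otherwise set
\[
\tilde\ell_j=\ell_j-\sign(a_j)\frac{A_G}{S_G},\qquad\tilde e_G=\sum_{j\in G}a_j\sigma(\tilde\ell_j).
\]
Then $\sum_{j\in G}a_j\tilde\ell_j=0$ and $|\tilde e_G-e_G|\le2|A_G|$ everywhere. By \eqref{eq:leak}, $|\gamma_G|/S_G\le C/\Lambda\le1/2$ and $\|R_G\|/S_G\le Ch$. So $\|\tilde\ell_j-\kappa_j\ell_G\|\le Ch$ for some $\kappa_j\ge1/2$. At points of $\Omega$ with $|\ell_G|>Ch$, all the $\tilde\ell_j$ therefore have the same sign, and $\tilde e_G=0$.

In both cases $e_G$ and $\tilde e_G$ vanish on $\Omega$ outside a slab $\Sigma_G=\{x\in\Omega:|\ell_G(x)|\le C_0h\}$. On this slab $|A_G|\le CT$ by \eqref{eq:leak}. Thus
\begin{equation}\label{eq:close}
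|\tilde e_G-e_G|\le CT\,\one_{\Sigma_G}\quad\text{on }\Omega .
\end{equation}
Let $\tilde f=\sum_G\tilde e_G$, with all other parameters set to zero. Deleting the outer units saves at least $\mu S_{\rm out}$ of weight decay. Modifying a group costs at most $C\mu\|A_G\|\le C\mu T/H\le ChT$, because $\mu\le h^2$. In total, the weight decay increases by at most
\begin{equation}\label{eq:wd}
ChT-\mu S_{\rm out}.
\end{equation}

\medskip\noindent\emph{Step 4: the remainder does not concentrate on the slabs.}
Let $\Sigma=\bigcup_G\Sigma_G$. We show that
\begin{equation}\label{eq:trace}
\int_\Sigma L(g)\le ChT+CH^3S_{\rm out}.
\end{equation}
Fix $G$ and a point $z_*\in\Omega$ with $|\ell_G(z_*)|\ge r/2$. For $x\in\Sigma_G$ put $x^s=(1-s)x+sz_*$. For $0\le s\le H$, the points $x^s$ and $x^{2s}$ lie in $\Omega$. The second difference of $\sigma(\ell_j)$ along $x,x^s,x^{2s}$ is at most $CH$ in absolute value, and it vanishes unless $|\ell_j(x)|\le CH$. So \eqref{eq:leak} and \eqref{eq:g0} give
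\[
|g(x)-2g(x^s)+g(x^{2s})|\le CT+CH\sum_{j\text{ outer}}|a_j|\,\one_{|\ell_j(x)|\le CH}=:\Delta(x).
\]
By \eqref{eq:L},
\[
L(g(x))\le2L(g(x^s))+L(g(x^{2s}))+\Delta(x).
\]
Integrate over $x\in\Sigma_G$ and average over $s\in[0,H]$. In the first term substitute $z=x^s$, whose inverse Jacobian is at most $2^d$. A given $z$ occurs only if $|\ell_G(z)-s\ell_G(z_*)|\le C_0h$, which confines $s$ to an interval of length $Ch$. So this term contributes at most $C(h/H)I=ChT$. The same holds for the second term.

For an outer unit, the first inequality of \eqref{eq:B} gives $\|B\|\ge c$. By \eqref{eq:vol}, the set $\Sigma_G\cap\{|\ell_j|\le CH\}$ then has volume at most $ChH$. Hence $\int_{\Sigma_G}\Delta\le ChT+ChH^2S_{\rm out}$. Summing over $G$ proves \eqref{eq:trace}.

\medskip\noindent\emph{Step 5: comparison.}
On $\Omega\setminus\Sigma$ we have $f=g$ and $\tilde f=0$. On $\Sigma$ we have $L(\tilde f)\le L(f)+L(g)+CT$, by \eqref{eq:L} and \eqref{eq:close}. Therefore
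\[
\int_\Omega L(\tilde f)-\int_\Omega L(f)\le-I+2\int_\Sigma L(g)+ChT\le-I+ChT+CH^3S_{\rm out}.
\]
By \eqref{eq:data} and \eqref{eq:close}, $|\tilde f(x_i)-f(x_i)|\le CT\le1$. The function $\varphi(t)=\log(1+e^{-t})$ satisfies $|\varphi'|\le\varphi$. So the training loss, which is at most $C\epsilon$, grows by at most a factor $e^{CT}$. Its increase is at most $C\epsilon T\le ChT$. Adding \eqref{eq:wd} and using $hT=I/\Lambda$, we obtain
\[
0\le J(\tilde f)-J(f)\le-\Big(\lambda-\frac C\Lambda\Big)I-(\mu-CH^3)\,S_{\rm out}.
\]

Fix $\Lambda$ so large that the first bracket is positive and the earlier requirements hold. Then $H^3=O(\epsilon^3)=o(\mu)$, so the second bracket is positive for small $\mu$. It follows that $I=S_{\rm out}=0$. By \eqref{eq:leak} all $A_G$ vanish. So $g=A_0$, and $I=0$ forces $A_0=0$. Hence $f=\sum_Ge_G$ on all of $\R^d$, and \eqref{eq:e} proves the first assertion. In particular, $f(\alpha x)=0$ for large $\alpha$ whenever the unit vector $x$ satisfies $|\langle\nabla\ell_G,x\rangle|>h$ for all $G$. This excludes a fraction at most $Ch=O(\epsilon)$ of the directions. Finally, Lemma~\ref{le:fit} shows that $f$ is $C\epsilon/\mu$-Lipschitz and that $|f(x_i)|\ge c\log(1/\mu)$. So $f$ has no zero within distance $c\mu\log(1/\mu)/\epsilon=c\epsilon$ of $x_i$. \qed

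\subsection{Proof of Theorem~\ref{th:smooth}}

We solve the stationarity equations for the decay coefficients. Generic coefficients are used for a related purpose in \cite{BCL}.

Return to the parameters of \eqref{eq:net}. Partition the parameter space according to the signs, including zero, of all coordinates $\theta_\nu$ and all preactivations $\langle w_j,x_i\rangle+b_j$. This gives finitely many cones $S$, each open in its linear span. Fix one with $S\ne\{0\}$, and choose a set $\mathcal I$ of coordinates that parametrizes its span. These coordinates vanish nowhere on $S$.

Let $F$ be the sum of the first two terms of \eqref{eq:J}, regarded as a function of $\theta_{\mathcal I}$ on $S$. The training loss is smooth there. The noise term can be differentiated under the integral, and its gradient is locally Lipschitz. Indeed, $L'$ is locally Lipschitz, and units with $(w_j,b_j)=0$ vanish throughout $S$. For any other unit, a parameter change of size $s$ alters the sign of the preactivation only on a subset of $\Omega$ of volume $O(s)$, by \eqref{eq:vol}.

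A local minimizer in $S$ satisfies
\[
\mu_\nu=-\frac1{\theta_\nu}\Big(\partial_\nu F+\sum_{\nu'\notin\mathcal I}\mu_{\nu'}\theta_{\nu'}\,\partial_\nu\theta_{\nu'}\Big)\qquad(\nu\in\mathcal I).
\]
For fixed $(\mu_{\nu'})_{\nu'\notin\mathcal I}$, the right side is a locally Lipschitz map from an open subset of $\R^{\mathcal I}$ to $\R^{\mathcal I}$. It therefore maps null sets to null sets.

For each of the finitely many choices of $(s_j)$ in (i), the polynomial map $\sum_js_ja_jw_j$ is not identically zero on $S$, because one can double a single $a_j$ without leaving $S$. So the points of $S$ that violate (i) form a null set. The coefficient vectors for which such a point solves the equations above form a $\sigma$-compact set, and this set is null by Fubini's theorem. Taking the union over $S$ proves (i).

Now let $x$ satisfy $\langle w_j,x\rangle\ne0$ for all effective units. Put $s_j=1$ if this number is positive and $s_j=\beta$ otherwise. Then
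\[
f(\alpha x)=\alpha\Big\langle\sum_js_ja_jw_j,\,x\Big\rangle+O(1).
\]
By (i), $|f(\alpha x)|\to\infty$ for almost every $x$ for which some $s_j$ is nonzero. A nonconstant network has an effective unit $j$. If $\beta>0$, then $s_j$ is never zero. If $\beta=0$, then $s_j=1$ on a half-space. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{th:deep}}

Constants now depend only on the architecture, the bound on the density, and $\omega$. Put $\eta=\mathcal L/\lambda$. Since $D\le1$, we may assume $\eta\le1$ in the proof of the first bound.

Fix $\omega$ and an activation pattern, including the choices made by max pooling. Then each difference $f_k-f_l$ is an affine function $Mu$ of the input, and it depends linearly on $u$. Let $\mathcal M$ be the finite set of all linear maps $M$ that arise in this way. It contains $M=0$.

\medskip\noindent\emph{Test directions.}
For every nonempty $\mathcal N\subset\mathcal M$ there is $v\in\R^m$ such that
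\begin{equation}\label{eq:cara}
Mv=Mu\ \ (M\in\mathcal N),\qquad u_\nu v_\nu\ge0\ \text{ for all }\nu,\qquad|v|\le C\max_{M\in\mathcal N}\|Mu\|.
\end{equation}
This is the argument behind Hoffman's bound \cite{Hof}. Stack the maps in $\mathcal N$ into a matrix $B$ with columns $B_\nu$. Then $Bu$ is a nonnegative combination of the vectors $\sign(u_\nu)B_\nu$. By Carath\'eodory's theorem for cones, it is a nonnegative combination of a linearly independent subfamily. This defines $v$. The norm bound holds because there are only finitely many such subfamilies.

For $\tau\ge0$, let $V(\tau)$ be the common kernel of the maps with $\|Mu\|\le\tau$. These subspaces decrease with $\tau$. Let $\tau_1<\dots<\tau_q$ be the positive values at which they drop, so that $q\le m$, and put $\tau_{q+1}=\infty$. Since $u\in V(0)$, no $M$ satisfies $0<\|Mu\|<\tau_1$. Let $v_t$ be given by \eqref{eq:cara} for $\mathcal N=\{M:\|Mu\|\le\tau_t\}$. Then $u-v_t\in V(\tau_t)$, and hence
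\begin{equation}\label{eq:vt}
|v_t|\le C\tau_t,\qquad Mv_t=Mu\ \text{ whenever }\|Mu\|<\tau_{t+1}.
\end{equation}

For almost every $z$, distinct members of $\mathcal A=\{Mu:M\in\mathcal M\}$ take distinct values at $z$. For such $z$ and each class $l$, let $A_{z,l}$ be the unique member with $A_{z,l}(z)=\max_kf_k(z)-f_l(z)$. It is the zero function exactly when $l$ is a top class. Define
\[
\pi_t=\E\sum_lp_l(Z)\,\one\{\tau_t\le\|A_{Z,l}\|<\tau_{t+1}\},\qquad\text{so that}\quad\E D(Z)=\sum_{t=1}^q\pi_t.
\]

\medskip\noindent\emph{Using stationarity.}
We use three standard facts about Clarke's directional derivative \cite{Cla,Sch}. It is nonnegative in every direction at a stationary point. For a sum or an expectation of uniformly locally Lipschitz functions, it is at most the sum or expectation of their derivatives. For a continuous function that is selected near $u$ from finitely many smooth pieces, it is at most the largest derivative of a piece occurring arbitrarily close to $u$.

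Take the direction $-v_t$. The derivative of the weight decay is nonpositive by \eqref{eq:cara}. The derivative of the $i$th cross-entropy term is at most $C\tau_t(1-p_{y_i}(x_i))$. So the training loss contributes at most $C\tau_t\mathcal L$.

At a noise point $z$ as above, a smooth piece is specified by an activation pattern and a top class. By continuity, a piece occurring arbitrarily close to $u$ has the correct logits at $u$, and its class is a top class there. Its derivative is therefore
\[
-\sum_lp_l(z)\,(M_lv_t)(z)\qquad\text{for some }M_l\in\mathcal M\text{ with }M_lu=A_{z,l}.
\]
By \eqref{eq:vt}, a term with $\|A_{z,l}\|<\tau_{t+1}$ equals $-p_l(z)A_{z,l}(z)\le0$. Every other term is at most $C\tau_tp_l(z)$.

By \eqref{eq:vol}, outside an event of probability at most $C_1s$, all nonzero $A\in\mathcal A$ satisfy $|A(Z)|\ge s\|A\|$. Choose $s=\pi_t/(2C_1)$. Then the terms counted by $\pi_t$ have total expectation at most $-s\tau_t\pi_t/2=-\tau_t\pi_t^2/(4C_1)$. Stationarity, after division by $\lambda\tau_t$, yields
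\[
\pi_t^2\le C\Big(\eta+\sum_{t'>t}\pi_{t'}\Big).
\]
Put $P_t=\eta+\sum_{t'\ge t}\pi_{t'}\le2$. Then $P_{q+1}=\eta$ and $P_t\le C\sqrt{P_{t+1}}$ with $C\ge1$. Hence $P_1\le C^2\eta^{2^{-q}}\le C^2\eta^{2^{-m}}$, which is the first assertion. A recursion of this kind also underlies Sturm's error bound \cite{Stu}.

If the logits at $z$ are not all equal, there are at most $K-1$ top classes, so $D(z)\ge1-(K-1)\max_kp_k(z)$. Equivalently,
\[
1\le KD(z)+K(K-1)\big(\max_kp_k(z)-1/K\big).
\]
The right side is nonnegative for every $z$. Taking expectations gives the second assertion.

Finally, suppose that every hidden node has one outgoing connection and no parameters are shared. By positive homogeneity, the absolute values of the nonzero weights in $\omega$ can be pushed from the output down into the input weights and biases. This replaces $\omega$ by $\sign\omega$ and multiplies each coordinate of $u$ by a positive factor that depends only on $\omega$. It preserves the function and stationarity, and it changes the $\mu_\nu$ into other nonnegative numbers. Our constant does not depend on the $\mu_\nu$, and $\sign\omega$ takes finitely many values. So $C$ can be chosen independently of $\omega$. \qed

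\end{document}
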